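# Cycling and Sharp Sublinear Rates for an Implicit Smooth Conjugate Projection Gradient Algorithm without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Sun, Zhu and Fang analysed their implicit smooth conjugate projection gradient algorithm under the assumption that accumulation points are nondegenerate. We show that neither global nor superlinear convergence survives the removal of this assumption. First, we give a two-variable problem whose only C-stationary point is a nondegenerate minimizer. For all line search parameters and every large initial penalty parameter, we construct a starting point and matrices with a positive definite limit for which the iterates approach a two-point cycle. Neither point of the cycle is C-stationary. For bounded, uniformly regular runs without side constraints, two small safeguards restore a C-stationary accumulation point. Second, on a strongly monotone scalar problem and an open set of starting points, the error has exact order $k^{-1/2}$, whatever matrices are used. On that problem and set, the best order for a natural class of feasible schemes with free step lengths and at most $j$ projections per iteration is $k^{-(2^j-1)}$.

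## Keywords

Complementarity Constraints, Implicit Smoothing, Conjugate Projection Gradient, Cycling, Lower Bound

## 1. Introduction

Mathematical programs with complementarity constraints (MPCC) arise when a decision is constrained by an equilibrium, and smoothing is a standard way to solve them (see [1]-[4]). We consider

$$\min\ f(x,y)\quad\text{s.t.}\quad 0\le G(x,y)\perp y\ge0, \tag{1.1}$$

where $f:R^{n+m}\to R$ and $G:R^{n+m}\to R^m$. Zhang, Sun, Zhu and Fang [5] also allow side constraints $g(x,y)\le0$. Our examples do not need them, and we omit them throughout.

Put $\phi(a,b,\mu)=a+b-\sqrt{a^2+b^2+2\mu}$, $u=(x,y,w,\mu)$ and

$$r(u)=\big(w-G(x,y),\ \phi(y_1,w_1,\mu),\dots,\phi(y_m,w_m,\mu),\ 1-e^\mu\big).$$

Then (1.1) amounts to minimizing $f$ subject to $r(u)=0$. Treating $\mu$ as an unknown is the implicit smoothing of Jiang and Ralph [3]. With a one-sided penalty of Mayne–Polak type [6], the algorithm of [5] works on

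$$\min\ \theta_c(u)=f(x,y)-c\,\mathbf 1^Tr(u)\quad\text{s.t.}\quad u\in X=\{u\mid r(u)\le0\}. \tag{1.2}$$

The analysis in [5] assumes nondegeneracy at accumulation points, that is, $(y_i,G_i)\ne(0,0)$ for all $i$. Other approaches reach C-stationary or better points without it, under suitable regularity conditions [7]-[9]. One might therefore expect the algorithm to retain C-stationarity and at least a linear rate. We prove the following.

- The algorithm can generate a bounded sequence with no C-stationary accumulation point, although $f$ is convex and MPCC-LICQ holds everywhere (Theorem 3.1). The initial penalty parameter is large, and the starting point and matrices are specially chosen.
- Two safeguards exclude this failure for bounded, uniformly regular runs, even if the penalty parameter diverges (Theorem 3.2).
- At a degenerate solution, the error can have exact order $k^{-1/2}$ for all matrices. If the solution is nondegenerate with margin $a$, the slow phase can last $\Omega(a^{-2})$ iterations (Theorem 4.1).
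- On the degenerate example, the best step lengths and $j$ projections per iteration in the scheme (4.3) give exactly the order $k^{-(2^j-1)}$ (Theorem 4.2).

The idea that a changing merit function can sustain a cycle goes back to Chamberlain [10]. Leyffer [11] showed that the penalty interior-point method for MPCC can converge to a nonstationary point. Birgin and Martínez [12] give an augmented Lagrangian example with unbounded penalty parameters whose limit is not B-stationary. In our example the divergence comes from the multiplier of the artificial constraint $1-e^\mu\le0$, and even C-stationarity is lost. On rates, the closest result we know is that of Monteiro and Wright [13], who exclude superlinear convergence for a class of interior-point methods on degenerate monotone linear complementarity problems. For the schemes studied here we exclude linear convergence too, and we find the exponents.

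## 2. Preliminaries and Algorithm

We make one standing assumption.

**H 2.1.** The functions $f$ and $G$ are $C^2$, and $A=\nabla r(u)$ has full column rank at each $u\in X$ where $r$ is differentiable.

**Definition 2.1** (see [7]). A feasible point of (1.1) is *C-stationary* if there are $\lambda^G,\lambda^y\in R^m$ with

$$\nabla f=\nabla G\,\lambda^G+(0,\lambda^y),\qquad \lambda_i^GG_i=\lambda_i^yy_i=0,\qquad \lambda_i^G\lambda_i^y\ge0\quad(i=1,\dots,m).$$

At a nondegenerate point this is the K-T condition of [5].

Given $u\in X$, $c>0$ and a symmetric positive definite matrix $B$, define

$$Q=(A^TB^{-1}A)^{-1}A^TB^{-1},\qquad P=B^{-1}(I-AQ),$$

$$\pi=-Q\nabla\theta_c,\qquad \tilde\pi=-(A^TA)^{-1}A^T\nabla f.$$

Let $V_i=-r_i$ if $\pi_i>0$, and $V_i=\pi_i$ otherwise. The directions of [5] are

$$d_0=-P\nabla\theta_c+Q^TV,\qquad d=d_0-Q^T\big(\|d_0\|^\tau\mathbf 1+r(u+d_0)\big),$$

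$$\bar d=d_0-\gamma Q^T\mathbf 1,\qquad\text{where}\quad \rho=-\nabla\theta_c^Td_0,\quad \gamma=\frac{\rho}{1+2|\mathbf 1^T\pi|}.$$

Without side constraints, the pivoting operation of [5] selects all rows of $r$, and the method reads as follows.

*Algorithm B* [5].

Step 0. Choose $u^1\in X$, $B_1$, $c_1>0$, $\xi,\sigma,\nu\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$, $\delta_0>2$ and $\delta_1,\delta_2>0$.

Step 1. Compute the above quantities at $(u,c,B)=(u^k,c_k,B_k)$.

Step 2. Stop if $d_0=0$. If $\rho<\xi\max\{\|d_0\|,\|d\|\}^{\delta_0}$, go to Step 4.

Step 3. Try $\lambda=1,\frac12,\dots$ while $\lambda\ge\sigma$. If $u+\lambda d\in X$ and $\theta_c(u+\lambda d)\le\theta_c(u)-\alpha\lambda\rho$, take this point as $u^{k+1}$ and go to Step 5.

Step 4. Take $u^{k+1}=u+t\bar d$ for the first $t$ in $\rho,\rho/2,\dots$ such that $u+t\bar d\in X$ and $\theta_c(u+t\bar d)\le\theta_c(u)+\nu t\nabla\theta_c^T\bar d$.

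Step 5. Let $\bar c=\max_i(-\tilde\pi_i)+\delta_1$, evaluated at $u^k$. Set $c_{k+1}=\max\{\bar c,c_k+\delta_2\}$ if $\bar c>c_k$, and $c_{k+1}=c_k$ otherwise. Choose $B_{k+1}$ and repeat.

The analysis in [5] uses no particular update formula for $B_k$, only properties such as convergence to a positive definite limit.

**Lemma 2.1.** We have $V\le-r$, $\pi_iV_i\ge0$, and

$$A^Td_0=V,\qquad A^T\bar d=V-\gamma\mathbf 1,\qquad B\bar d+\nabla f\in\operatorname{range}A, \tag{2.1}$$

$$\nabla f+A(\pi-c\mathbf 1)=BP\nabla f, \tag{2.2}$$

$$\rho=\nabla f^TP\nabla f+\pi^TV,\qquad d_0^TBd_0\ge\nabla f^TP\nabla f=(P\nabla f)^TB(P\nabla f). \tag{2.3}$$

Moreover, $\nabla\theta_c^T\bar d=-\rho+\gamma\mathbf 1^T\pi\le-\rho/2$. If $\pi>0$, this derivative equals $-(\rho+\gamma)/2$.

*Proof.* Substitute $\nabla\theta_c=\nabla f-cA\mathbf 1$ into the definitions, and use $PA=0$, $QA=I$, $PBP=P$ and $BQ^T=A(A^TB^{-1}A)^{-1}$. ∎

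In particular, $d_0\ne0$ implies $\rho>0$. When $m=1$, we write

$$(s,p,v)=-r(u),\qquad R=\sqrt{y^2+w^2+2\mu}.$$

## 3. Global Convergence

Consider the problem

$$\min\ \Lambda(x-y)+\psi(y)\quad\text{s.t.}\quad0\le x-y\perp y\ge0, \tag{3.1}$$

where

$$\Lambda=\frac{15}8,\qquad\psi(y)=\frac{25}{128}\Big(\frac{6y}{25}\Big)^4-\frac y{16}.$$

The function $\psi$ is convex. With $b_*=25/6$,

$$\psi(0)=0,\qquad\psi'(0)=-\tfrac1{16},\qquad\psi(b_*)=-\tfrac{25}{384},\qquad\psi'(b_*)=\tfrac18.$$

The gradients of $x-y$ and $y$ are independent, so MPCC-LICQ holds, as does H 2.1. In Definition 2.1 we must have $\lambda^G=\Lambda$ and $\lambda^y=\psi'(y)$. Hence the only C-stationary point is $x=y=y^*$, where $\psi'(y^*)=0$ and $0<y^*<b_*$. It is the global minimizer, it is nondegenerate, and $\psi''(y^*)>0$.

We shall make the iterates alternate between the neighbourhoods of $(b_*,b_*)$ and the origin. Each round divides the residual $r$ by about 16, and Step 5 multiplies $c$ by about 16. The decrease of the merit function is thus cancelled in every round.

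We use the linear coordinates $(s,w,y,\mu)$, in which $f=\Lambda(s+w)+\psi(y)$. Let $B(M)$ be the matrix, in the original coordinates, of the quadratic form

$$ds^2+(dw,dy)M(dw,dy)^T+d\mu^2.$$

The matrix $M$ will be close to

$$M_*=\begin{pmatrix}135/8&-9/16\\-9/16&3/80\end{pmatrix},\qquad\det M_*=\frac{81}{256}>0.$$

The quantities $\pi,\rho,\gamma$ and the step $\bar d$ do not depend on the coordinates. Put

$$h=(1-w/R,\ 1-y/R)^T,\qquad h^\perp=(-h_2,h_1)^T,\qquad f'=(\Lambda,\psi'(y))^T.$$

The columns of $A$ are $(-1,0,0,0)$, $(0,h_1,h_2,-1/R)$ and $(0,0,0,-e^\mu)$. Therefore

$$\pi=\Big(c+\Lambda,\ c-\zeta,\ c+\frac{\zeta e^{-\mu}}R\Big),\qquad\zeta=\frac{h^TM^{-1}f'}{h^TM^{-1}h},\qquad\nabla f^TP\nabla f=\frac{(f'^Th^\perp)^2}{h^{\perp T}Mh^\perp}. \tag{3.2}$$

If $\pi>0$, then (2.1) determines $\bar d$ by

$$\begin{gathered}\bar d_s=\gamma-s,\qquad\bar d_\mu=e^{-\mu}(\gamma-v),\\ h_1\bar d_w+h_2\bar d_y=p-\gamma+\bar d_\mu/R,\qquad h^{\perp T}\big(M(\bar d_w,\bar d_y)^T+f'\big)=0.\end{gathered} \tag{3.3}$$

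**Lemma 3.1.** Consider iterations on (3.1) with $\pi>0$, in which $u,B,\rho,\theta_c(u)$ are bounded and $\nabla f^TP\nabla f$ is bounded away from zero. If $c$ is large enough, Step 4 is executed.

*Proof.* By (2.3), $\|d_0\|$ is bounded away from zero. If Step 3 is entered, the test in Step 2 bounds $d$, so $f$ is bounded at the trial points. Since $r_1$ is linear,

$$s(u+\lambda d)=(1-\lambda)s+\lambda\|d_0\|^\tau\ge\sigma\|d_0\|^\tau.$$

At a trial point in $X$ we have $\theta_c\ge f+cs$, which exceeds $\theta_c(u)$ for large $c$. ∎

In the coordinates $(s,w,y,\mu)$, define

$$W(\varepsilon,b,q)=(0,\ (1-q)\varepsilon,\ b,\ b\varepsilon),\qquad c(\varepsilon)=\varepsilon^{-1}+1+\delta_1.$$

**Lemma 3.2.** Near $(\varepsilon,b)=(0,b_*)$ there are smooth functions $q,\kappa,Z,M$, with values $\frac5{12},\frac1{16},\frac{25}{24},M_*$ at that point, such that the following holds for $\varepsilon>0$. The point $W=W(\varepsilon,b,q)$ lies in $X$. The iteration from $W$ with $c=c(\varepsilon)$ and $B=B(M)$ leaves $c$ unchanged and ends at

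$$U=(Z\varepsilon,\ \kappa\varepsilon,\ 0,\ 0).$$

Moreover, $\partial_b\kappa<-\frac14$ and $\partial_bZ=-\frac16$ at $(0,b_*)$.

*Proof.* Keep $M_{11}$ and $M_{12}$ as in $M_*$. At $W$ we have

$$R=b+\varepsilon+O(\varepsilon^2),\qquad p=q\varepsilon+O(\varepsilon^2),\qquad v=b\varepsilon+O(\varepsilon^2),$$

$$h_1=1+O(\varepsilon),\qquad h_2=\varepsilon/b+O(\varepsilon^2).$$

So $W\in X$ and $\varepsilon\pi=\mathbf 1+O(\varepsilon)>0$. By (2.3), (3.2) and (3.3), the following quantities extend smoothly to $\varepsilon=0$, where

$$\rho=\frac{\psi'(b)^2}{M_{22}}+b+q,\quad\frac\gamma\varepsilon=\frac\rho6,\quad\frac{\bar d_\mu}\varepsilon=\frac\rho6-b,\quad\bar d_w=0,\quad\bar d_y=-\frac{\psi'(b)}{M_{22}}.$$

We require $\rho=4t$, $b+t\bar d_\mu/\varepsilon=0$ and $b+t\bar d_y=0$. At $\varepsilon=0$ these equations are equivalent to

$$(t-1)b=\tfrac23t^2,\qquad M_{22}=\frac{t\psi'(b)}b,\qquad q=4t-b-\frac{b\psi'(b)}t. \tag{3.4}$$

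For $b=b_*$ they have the solution $(t,M_{22},q)=(\frac54,\frac3{80},\frac5{12})$. The system is triangular and $b_*-\frac43t=\frac52\ne0$. The implicit function theorem gives a smooth solution for nearby $(\varepsilon,b)$.

The point $W+t\bar d$ has $y=\mu=0$, so it has the form $U$ with smooth $Z$ and $\kappa$. The third equation of (3.3) gives $\bar d_w/\varepsilon=q-\rho/6$ at $\varepsilon=0$. Thus, at $\varepsilon=0$,

$$Z=(t-1)b,\qquad\kappa=1-(t-1)(b-q). \tag{3.5}$$

These have the stated values at $b_*$, and so $U\in X$.

Lemma 3.1 shows that Step 4 is executed. Its trials $\rho=4t$ and $\rho/2=2t$ give $\mu<0$ and are rejected. For the trial $t$, as $(\varepsilon,b)\to(0,b_*)$,

$$\theta_c(W)-\theta_c(U)\to\psi(b_*)+\tfrac{55}{12}-\tfrac{25}{24}>\tfrac{25}8,\qquad-t\nabla\theta_c^T\bar d\to\tfrac{25}8.$$

So this trial is accepted. The matrix $A(W)$ tends to a matrix of full column rank. Hence $\bar c$ is bounded and $c$ is unchanged.

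Finally, differentiate (3.4) and (3.5) at $b_*$ and use $\psi''\ge0$:

$$\partial_bt=-\tfrac1{10},\qquad\partial_bq=-\tfrac{23}{15}-\tfrac45b_*\psi''(b_*),$$

$$\partial_bZ=-\tfrac16,\qquad\partial_b\kappa=\tfrac38-\tfrac14(1-\partial_bq)\le-\tfrac{31}{120}.\qquad∎$$

**Lemma 3.3.** Near $(0,b_*)$ there are smooth functions $b^+$ and $M$ of $(\varepsilon,b)$, with values $b_*$ and $M_*$ at that point, such that the following holds for $\varepsilon>0$. The iteration from $U$ with $c=c(\varepsilon)$ and $B=B(M)$ ends at

$$W^+=W\big(\varepsilon^+,b^+,q(\varepsilon^+,b^+)\big),\qquad\varepsilon^+=\frac{\kappa\varepsilon}{1-\kappa\varepsilon},$$

and the new penalty parameter is $c(\varepsilon^+)$. Moreover, $\partial_bb^+(0,b_*)>20$.

*Proof.* At $U$ we have $R=\kappa\varepsilon$, $h=(0,1)^T$ and $p=v=0$. Keep $M_{22}=3/80$. In place of $M_{11},M_{12}$, use the equivalent parameters

$$H=\frac{\Lambda^2}{M_{11}},\qquad\zeta=-\frac1{16}-\frac{\Lambda M_{12}}{M_{11}}.$$

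The matrix $M_*$ corresponds to $(H,\zeta)=(\frac5{24},0)$. Near these values $\pi>0$, and (3.3) gives

$$\bar d_s=\gamma-Z\varepsilon,\qquad\bar d_\mu=\gamma,\qquad\bar d_y=\gamma/\varepsilon^+,\qquad\Lambda\bar d_w=-H+(\zeta+\tfrac1{16})\bar d_y.$$

The quantities $\rho$ and $\gamma/\varepsilon$ extend smoothly to $\varepsilon=0$, with values $H+Z$ and $\rho/(6+2\zeta/\kappa)$.

We solve for $(t,H,\zeta,b^+)$ in

$$t=\rho,\qquad Z+t\bar d_s/\varepsilon=0,\qquad t\bar d_y=b^+,\qquad\kappa\varepsilon+t\bar d_w=\big(1-q(\varepsilon^+,b^+)\big)\varepsilon^+.$$

These equations imply $U+t\bar d=W^+$. At $\varepsilon=0$ they are equivalent to

$$t=1+\frac{\kappa b^+}Z,\qquad H=t-Z,\qquad(\zeta+\tfrac1{16})b^+=tH,\qquad t^2=(6\kappa+2\zeta)b^+.$$

The first three determine $t$, $H$ and $\zeta$. The fourth then becomes

$$F(b^+,\kappa,Z):=\frac12\Big(1+\frac{\kappa b^+}Z\Big)^2+\Big(2\kappa-\frac1{16}\Big)b^+-Z=0.$$

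At $(b_*,\frac1{16},\frac{25}{24})$ we find

$$F=0,\qquad(t,H,\zeta)=(\tfrac54,\tfrac5{24},0),\qquad\nabla F=(\tfrac{11}{80},\tfrac{40}3,-\tfrac{13}{10}).$$

The implicit function theorem applies, and Lemma 3.2 yields

$$\partial_bb^+>\tfrac{80}{11}\big(\tfrac{10}3-\tfrac{13}{60}\big)>20.$$

By Lemma 3.1, Step 4 is executed. Its first trial point is $W^+\in X$. As $(\varepsilon,b)\to(0,b_*)$,

$$\theta_c(U)-\theta_c(W^+)\to\tfrac{145}{192}-\psi(b_*)=\tfrac{315}{384},\qquad-t\nabla\theta_c^T\bar d\to\tfrac{25}{32}=\tfrac{300}{384}. \tag{3.6}$$

So this point is accepted.

It remains to examine Step 5, which uses the original coordinates $(x,y,w,\mu)$. There $\nabla f(U)=(\frac{15}8,-\frac{31}{16},0,0)$, and the columns of $A(U)$ are

$$(-1,1,1,0),\qquad(0,1,0,-1/(\kappa\varepsilon)),\qquad(0,0,0,-1).$$

For $\tilde\pi=(\frac{15}{16},1,-1/(\kappa\varepsilon))$, the vector $\nabla f+A\tilde\pi=\frac{15}{16}(1,0,1,0)$ is orthogonal to these columns. So this is the least squares multiplier, and $\bar c=1/(\kappa\varepsilon)+\delta_1=c(\varepsilon^+)$. For small $\varepsilon$ this exceeds $c(\varepsilon)+\delta_2$. ∎

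**Theorem 3.1.** Fix any admissible $\xi,\sigma,\nu,\alpha,\tau,\delta_0,\delta_1,\delta_2$. For every sufficiently large $c_1$, there are $u^1\in X$ with $\mu_1>0$ and positive definite matrices $B_k\to B(M_*)$ for which Algorithm B, applied to (3.1), generates an infinite bounded sequence with $r(u^k)\to0$, $c_k\to\infty$ and

$$(x_{2k-1},y_{2k-1})\to(\tfrac{25}6,\tfrac{25}6),\qquad(x_{2k},y_{2k})\to(0,0).$$

Neither accumulation point is C-stationary.

*Proof.* By Lemmas 3.2 and 3.3, two iterations realize the map $(\varepsilon,b)\mapsto(\varepsilon^+,b^+)$. Choose $J=[b_*-\beta,b_*+\beta]$ and $\bar\varepsilon>0$ so small that both lemmas apply on $(0,\bar\varepsilon]\times J$ and, for some constant $K$,

$$0<\varepsilon^+\le\varepsilon/2,\qquad\partial_bb^+\ge3,\qquad|b^+(\varepsilon,b_*)-b_*|\le K\varepsilon\le\beta.$$

Then the upper endpoint of $J$ is mapped above $J$, and the lower endpoint below $J$.

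For large $c_1$, define $\varepsilon_1\le\bar\varepsilon$ by $c(\varepsilon_1)=c_1$. Regard the orbit $(\varepsilon_i,b_i)$ as a function of $b_1$. There are nested compact intervals $J=J_1\supset J_2\supset\cdots$ such that $b_i$ maps $J_i$ onto $J$. Indeed, $b_{i+1}$ is continuous on $J_i$ and takes values on both sides of $J$, so it maps some compact subinterval onto $J$.

Take $b_1\in\bigcap_iJ_i$. The orbit is infinite and $\varepsilon_i\to0$. Taking upper limits in

$$|b_{i+1}-b_*|\ge3|b_i-b_*|-K\varepsilon_i$$

gives $b_i\to b_*$. The two lemmas now give all the limits claimed. The only C-stationary point has $0<y<b_*$. ∎

**Remark 3.1.** The accumulation point $(\frac{25}6,\frac{25}6)$ is nondegenerate and is not a K-T point. So Lemmas 3.2 and 3.4 of [5] fail if nondegeneracy is required only at the accumulation point under study.

**Remark 3.2.** For $\nu<4/5$, the theorem also holds with the quadratic $\psi(y)=\frac9{400}y^2-\frac y{16}$. It has the same derivatives at $0$ and $b_*$, and $\psi(b_*)=\frac{25}{192}$. The ratio of the two limits in (3.6) becomes $4/5$, and the rest of the proof is unchanged.

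The cycle uses steps $t\approx5/4$, which drive $\mu$ to zero too early. Let *Algorithm B′* be Algorithm B with two changes: Step 3 is entered only if $\pi>0$, and Step 4 starts from $t=\min\{1,\rho\}$. Neither change is active in the final phase described in [5, Section 4].

Let $\bar A$ be the gradient of the first $2m$ components of $r$ with respect to $z=(x,y,w)$.

**H 3.1.** We have $\mu_1>0$, and $\{u^k\}$ is infinite and bounded. The matrices $B_k$ and $B_k^{-1}$ are bounded, and the least singular value of $\bar A(u^k)$ is bounded away from zero.

The run in Theorem 3.1 satisfies H 3.1, because $\partial G/\partial x=1$ and $h_1+h_2\ge2-\sqrt2$.

**Theorem 3.2.** Under H 2.1 and H 3.1, the sequence generated by Algorithm B′ has a C-stationary accumulation point.

*Proof.* We write $K$ for positive constants independent of $k$, and give the last row of $r$ the index $\mu$.

(1) *A bound on $\mu$.* Since $V_\mu\le e^\mu-1$, Step 4 gives $\mu_{k+1}\ge(1-t)\mu+te^{-\mu}\gamma$. In Step 3 we have $\pi>0$. Hence $\bar\mu:=\mu+d_{0,\mu}=\mu-1+e^{-\mu}$ lies in $[0,\mu]$, and

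$$\mu+d_\mu=\bar\mu-e^{-\mu}(e^{\bar\mu}-1)+e^{-\mu}\|d_0\|^\tau\ge e^{-\mu}\|d_0\|^\tau.$$

As $t,\lambda\le1$, in both cases

$$\mu_{k+1}\ge\min\{\mu_k,\ e^{-\mu_k}\gamma_k,\ e^{-\mu_k}\|d_0^k\|^\tau\}>0. \tag{3.7}$$

(2) *Bounds on the multipliers.* We have

$$A=\begin{pmatrix}\bar A&0\\ \ell^T&-e^\mu\end{pmatrix},\qquad-(2\mu)^{-1/2}\le\ell_i\le0.$$

So every vector $\chi$ satisfies

$$|\chi_i|\le K\|A\chi\|\quad(i\le2m),\qquad|\chi_\mu|\le K\|A\chi\|/\sqrt\mu. \tag{3.8}$$

Put $\hat\pi=\pi-c\mathbf 1$. By (2.2), (2.3) and the least squares property of $\tilde\pi$,

$$\|A\hat\pi\|+\|A\tilde\pi\|\le K,\qquad\|A(\hat\pi-\tilde\pi)\|\le K\|P\nabla f\|. \tag{3.9}$$

(3) *If $\rho_k\to0$ or $d_0^k\to0$ along a subsequence, the conclusion holds.* We may assume that $u^k\to u^*$ along it. By (2.3), $P\nabla f\to0$.

For large $k$ in the subsequence, $\pi_i\ge\delta_1/2$ for $i\le2m$, and also for $i=\mu$ if $\mu_*>0$. If $c_k\to\infty$, this follows from (3.8) and the first bound in (3.9). Otherwise $c_k$ is eventually constant, so $c_k+\tilde\pi_i\ge\delta_1$, and it follows from the second bound.

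We claim that $r(u^*)=0$. If $\rho_k\to0$, this follows from (2.3), with $r_\mu(u^*)=0$ being trivial when $\mu_*=0$. If $d_0^k\to0$ and $\mu_*>0$, then $-r=A^Td_0\to0$. If $d_0^k\to0$ and $\mu_*=0$, then $d_{0,\mu}\ge-\mu$ gives

$$0\le-r_i=(\bar A^Td_{0,z})_i+\ell_id_{0,\mu}\le K\|d_0\|+\sqrt\mu\to0\qquad(i\le2m).$$

So $u^*$ is feasible. The numbers $\hat\pi_i$, $i\le2m$, are bounded. Passing to a further subsequence, define

$$\lambda_i^y=-\lim\hat\pi_{m+i}\,\partial_a\phi(y_i,w_i,\mu),\qquad\lambda_i^G=-\lim\hat\pi_{m+i}\,\partial_b\phi(y_i,w_i,\mu).$$

The $z$-rows of (2.2) give $\nabla f=\nabla G\lambda^G+(0,\lambda^y)$. Both partial derivatives of $\phi$ lie in $[0,2]$. The first tends to zero if $y_i^*>0$, and the second if $w_i^*>0$. Thus the limit is C-stationary.

(4) *Such a subsequence exists.* Suppose that $\rho_k$ and $\|d_0^k\|$ are bounded away from zero, and let $\underline\mu_k=\min_{i\le k}\mu_i$. By Step 5, (3.8) and (3.9), both $c_k$ and $|\mathbf 1^T\pi^k|$ are at most $K\underline\mu_k^{-1/2}$. Then (3.7) gives

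$$\mu_{k+1}\ge\min\{\mu_k,\ \underline\mu_k^{1/2}/K\}.$$

By induction, $\mu_k\ge\min\{\mu_1,K^{-2}\}$.

Consequently $c_k$ is eventually constant, $\bar d$ is bounded, and $\gamma$ is bounded away from zero. For uniformly small $t$,

$$r(u+t\bar d)\le(1-t)r(u)-(t\gamma-Kt^2)\mathbf 1,\qquad\theta_c(u+t\bar d)\le\theta_c(u)+t\nabla\theta_c^T\bar d+Kt^2.$$

So the steps in Step 4 are bounded away from zero, as are those in Step 3. Every late iteration then lowers $\theta_c$ by a fixed amount, which contradicts the boundedness of $\{u^k\}$. ∎

## 4. Sublinear Convergence

We now turn to the rate. For $a\ge0$, consider

$$\min\ y^2\quad\text{s.t.}\quad0\le y+a\perp y\ge0. \tag{4.1}$$

The complementarity problem is strongly monotone. Its solution $y=0$ is degenerate exactly when $a=0$. There is no variable $x$, so $A$ is square and nonsingular, $Q=A^{-1}$ and $P=0$. The iterates therefore do not depend on $B_k$, and the quasi-Newton condition H 4.3 of [5] holds trivially.

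A point of $X$ with $\mu>0$ is recovered from its residuals by $\mu=\log(1+v)$ and

$$y-w=s-a,\qquad y+w=D-2p,\qquad D=\sqrt{4\mu+(s-a)^2+2p^2}. \tag{4.2}$$

Write $\omega=\sqrt v$. For a small $\eta>0$, let

$$\Omega=\{u\in X\mid0<\omega\le\eta,\ \ a\le\eta\omega,\ \ s,p\le\tfrac32\omega^2\}.$$

On $\Omega$ we have $y=\omega(1+O(\eta))$. Below, $K$ and the constants in $O(\cdot)$ and $\asymp$ remain valid when $\eta$ is decreased.

Given $t\in[0,1]$ and $0\le\gamma\le\frac34v$, define the *step with $j$ projections* from $u$ to $u^+=u_j$ by

$$r^\circ=(1-t)r(u)-t\gamma\mathbf 1,\qquad u_0=u,\qquad u_{i+1}=u_i-Q(u)^T\big(r(u_i)-r^\circ\big). \tag{4.3}$$

For $j=1$ and $\pi>0$, this has the form $u+t\bar d$ of Step 4. Each further projection is a second-order correction of the kind used in $d$. On $\Omega$, the range of $\gamma$ includes both bending terms of Algorithm B.

**Lemma 4.1.** Fix $j\ge1$. If $\eta$ is small and $u\in\Omega$, then

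$$\begin{aligned}s^+&=(1-t)s+t\gamma,\\ p^+&=(1-t)p+t\gamma-\omega E+O(t^2\omega^2),\\ v^+&=(1-t)v+t\gamma+O(t^2\omega^2),\end{aligned} \tag{4.4}$$

where $E=O(t^2)$. If $a=0$, then $E\ge0$ and $E\asymp t^{2^j}$.

*Proof.* Fix $\omega$ at its value at $u$. Divide $(y,w,\mu)$ and $(r_1,r_2,r_3)$ componentwise by $(\omega,\omega,\omega^2)$. The recursion for $u_i$ keeps its form, and the scaled residual is

$$\Big(\hat w-\hat y-\hat a,\ \ \phi(\hat y,\hat w,\hat\mu),\ \ (1-e^{\omega^2\hat\mu})/\omega^2\Big),\qquad\hat a=a/\omega.$$

By (4.2), the scaled residual, initial point and target depend smoothly on $\omega$, $\hat a$, $s/v$, $p/v$, $t$ and $\Gamma=\gamma/v$, including at $\omega=0$.

Take $\omega=\hat a=0$, and put $\vartheta=\sqrt{1-t(1-\Gamma)}$, so that $t/8\le1-\vartheta\le t$. The initial point is $(1,1,1)$, where $\nabla\phi=\frac12(1,1,-1)$. The target is $(0,0,-\vartheta^2)$. Hence, for $i\ge1$, the scaled point $u_i$ is $(Y_i,Y_i,\vartheta^2)$, with

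$$Y_1=\tfrac12(1+\vartheta^2),\qquad Y_{i+1}=\sqrt{2Y_i^2+2\vartheta^2}-Y_i\ge(\sqrt2-1)Y_i.$$

So $Y_1,\dots,Y_j$ lie between positive constants. Furthermore,

$$Y_1-\vartheta=\tfrac12(1-\vartheta)^2,\qquad Y_{i+1}-\vartheta=\frac{(Y_i-\vartheta)^2}{\sqrt{2Y_i^2+2\vartheta^2}+Y_i+\vartheta}.$$

It follows that

$$\phi(Y_j,Y_j,\vartheta^2)=\frac{2(Y_j^2-\vartheta^2)}{2Y_j+\sqrt{2Y_j^2+2\vartheta^2}}\asymp t^{2^j}.$$

All these points stay away from the singularity of $\phi$. By compactness, the scaled error $r(u_j)-r^\circ$ is a smooth function of the parameters for small $\omega$ and $\hat a$. It is $O(t^2)$, because the first projection is a Newton step of scaled length $O(t)$ and the later ones have scaled length $O(t^2)$. So it differs from its value at $\omega=0$ by $O(t^2\omega)$.

The first component of this error vanishes identically, and the third vanishes at $\omega=0$. Let $E$ be the second component at $\omega=0$. Undoing the scaling gives (4.4). ∎

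Put $L=\max\{1,s/v,p/v\}$. For small $t$, (4.4) implies

$$1-t\le\frac{\omega^+}\omega\le1-\frac t{10},\qquad L^+\le L+Kt^2+\frac{K\max\{0,-E\}}\omega. \tag{4.5}$$

Along consecutive steps of this kind, telescoping gives

$$\sum_kt_k\omega_k^\beta\le\frac{10}\beta\,\omega_1^\beta\qquad(0<\beta\le1). \tag{4.6}$$

We use the following starting points.

**H 4.1.** The point $u^1\in X$ satisfies $s,p\le v$, $0<\omega_1\le\eta$ and $a\le\eta\omega_1/2$.

For $a=0$ this set has nonempty interior, and it contains the points $y=w=\sqrt\mu$ with $\mu>0$ small.

**Theorem 4.1.** For any parameters of Algorithm B, including $c_1$, there are $\eta,K>0$ with the following property. Under H 4.1, for any positive definite matrices $B_k$ and every $k$ with $Kka^2\le1$, iteration $k$ on (4.1) uses Step 4 and

$$K^{-1}(\omega_1^{-2}+k)^{-1/2}\le y_k\le K(\omega_1^{-2}+k)^{-1/2}.$$

In particular, $y_k=\Theta(k^{-1/2})$ if $a=0$. The same holds for Algorithm B′.

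*Proof.* Suppose that $u^1,\dots,u^k\in\Omega$. Here $\tilde\pi=\pi-c\mathbf 1$ is the gradient of $f=y^2$ with respect to $(s,p,v)$. By (4.2),

$$\tilde\pi=\big(O(\omega),\ O(\omega),\ 2ye^{-\mu}/D\big)=(0,0,1)+O(\eta).$$

For small $\eta$, it follows that $c_1\le c_k\le\max\{c_1,\delta_1+\delta_2+1\}$ and $\pi>0$. Also

$$\rho\asymp\gamma\asymp\omega^2,\qquad\gamma\le\tfrac12\max\{s,p,v\}\le\tfrac34v,\qquad\theta_c(u)=O(\omega^2).$$

We first show that Step 3 fails. Use the scaling of Lemma 4.1 and let $\omega,\hat a\to0$. Then $u+d_0$ tends to $(\frac12,\frac12,0)$, where $\phi=1-\sqrt2/2$. The term $\|d_0\|^\tau=O(\omega^\tau)$ disappears from all three scaled rows, since $\tau>2$. Thus $u+\lambda d$ tends uniformly to

$$(1-\lambda b_0,\ 1-\lambda b_0,\ 1-\lambda),\qquad b_0=\tfrac12(3-\sqrt2).$$

For $\lambda\in(0,1]$, the function $\phi$ vanishes at this point only if $\lambda=(2b_0-1)/b_0^2$, which lies strictly between $\frac12$ and $1$. Hence $|r_2|\ge\omega/K$ at each of the finitely many trial points. Such a point either lies outside $X$ or has $\theta_c\ge c_1\omega/K>\theta_c(u)$.

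Next consider Step 4 with $t=\rho\asymp\omega^2$. Lemma 4.1 with $j=1$ gives $s^+\ge0$, $v^+>0$ and $p^+\ge t\gamma-Kt^2\omega>0$. Since $\bar d_y=O(\omega)$, it also gives

$$\theta_c(u+t\bar d)=\theta_c(u)+t\nabla\theta_c^T\bar d+O(t^2\omega),\qquad t\nabla\theta_c^T\bar d\le-t^2/2.$$

So $t=\rho$ is accepted. By (4.4),

$$\omega_{k+1}^{-2}-\omega_k^{-2}\asymp1.$$

By (4.5), each step increases $L$ by at most $Kt\omega$. Then (4.6) gives $L_{k+1}\le1+K\omega_1\le\frac32$. Thus the iterates remain in $\Omega$ as long as $a\le\eta\omega_k$. Since

$$a^2\omega_k^{-2}\le\eta^2/4+Kka^2,$$

this holds whenever $ka^2$ is below a positive constant. The bounds follow from $y_k\asymp\omega_k$. Finally, $\pi>0$ and $\rho<1$ throughout, so Algorithm B′ takes the same steps. ∎

The exponent $1/2$ is partly due to the restriction $t\le\rho$ in Step 4. The next theorem measures what can be gained by removing this restriction and adding corrections. It imposes no descent condition.

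**Theorem 4.2.** Let $a=0$, $j\ge1$ and $N=2^j$. There are $\eta,K>0$, depending only on $j$, such that the following holds under H 4.1.

(1) Every sequence in $X$ generated by steps (4.3) with at most $j$ projections, with arbitrary $t_k\in[0,1]$ and $0\le\gamma_k\le\frac34v_k$, satisfies

$$y_k\ge K^{-1}\min\{\omega_1,\ k^{-(N-1)}\}.$$

(2) Some such sequence satisfies $y_k\le Kk^{-(N-1)}$.

*Proof.* (1) Suppose $u^k\in\Omega$. In (4.4) we have $E\ge t_k^N/K$, so $p_{k+1}\ge0$ forces $t_k\le K\omega_k^{1/N}$. Thus $t_k$ is small and (4.5) applies. By (4.6),

$$\sum_{i\le k}t_i^2\le K\omega_1^{1/N}.$$

For small $\eta$ this gives $L_{k+1}\le\frac32$. By induction, all iterates lie in $\Omega$.

Put $T_k=p_k/v_k\in[0,\frac32]$. Dividing the second equation of (4.4) by $v_k$ yields

$$t_k^N/\omega_k\le K_1(T_k-T_{k+1})+K_2t_k \tag{4.7}$$

for fixed constants $K_1,K_2>0$.

If $\omega_k>\omega_1/2$, the claim holds. Otherwise, let $l<k$ be the last index with $\omega_l\ge2\omega_k$. By (4.5), $\omega_l\le4\omega_k$ and $\sum_{i=l}^{k-1}t_i\asymp1$. Summing (4.7) gives $\sum_{i=l}^{k-1}t_i^N\le K\omega_k$. By Hölder's inequality,

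$$K^{-1}\le\Big(\sum_{i=l}^{k-1}t_i\Big)^N\le k^{N-1}\sum_{i=l}^{k-1}t_i^N\le Kk^{N-1}\omega_k.$$

Since $y_k\asymp\omega_k$, the claim follows.

(2) Use $j$ projections with $\gamma=v/2$ and $t=\chi\omega^{1/(N-1)}$, where $\chi>0$ is a small constant. By (4.4), $s^+\ge0$, $v^+>0$ and

$$p^+\ge t\omega^2\big(\tfrac12-K\chi^{N-1}-Kt\big)\ge0.$$

So the iterates lie in $X$, and hence in $\Omega$ by the argument in (1). By (4.5), $\omega_k^{-1/(N-1)}$ increases by at least a fixed positive amount in each step. ∎

**Remark 4.1.** The slow rate comes from the requirement $u^k\in X$. For $a=0$ and a start with $y=w$ and $\mu>0$, the undamped Newton method for $r(u)=0$ keeps $y=w$ and gives

$$\mu^+=\mu-1+e^{-\mu}\le\tfrac12\mu^2,\qquad0<y^+=\frac{\mu+\mu^+}{2(R-y)}\le\sqrt\mu.$$

Here we used $R\ge y+\sqrt\mu$. That method converges R-quadratically, but it leaves $X$.

## 5. Conclusion

Without nondegeneracy, the algorithm of [5] can lose global convergence even in the sense of C-stationarity. The cycle needs a large initial penalty parameter and specially chosen matrices and starting point. We do not claim that it occurs for a given quasi-Newton formula or on an open set. Under H 3.1, two safeguards restore a C-stationary accumulation point.

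The loss of speed is more robust. It occurs on an open set of starting points, for all parameters and matrices, and it persists after the safeguards. On the degenerate example, optimal step lengths improve $k^{-1/2}$ only to $k^{-1}$, and $j$ projections improve it only to $k^{-(2^j-1)}$. A linear rate from these starting points requires leaving $X$, using unboundedly many projections, or taking steps outside the family (4.3).
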